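# Best Arm Identification with Equal-Variance Gaussian Arms: Asymptotically Optimal Certificates at Every Budget and Every Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a confidence level $1-\delta$, a forecaster looking for the $m$ best arms can fix an accuracy and minimize its number of samples. It can also fix a budget and minimize the regret bound that it certifies. We show that for Gaussian arms with a known common variance, one run of one algorithm solves all of these problems with the optimal leading constant, on every instance, as $\delta\to0$. The algorithm, nested gap-based exploration (NGapE), is not given the budget, the accuracy or the complexity. Regret is the largest advantage of a rejected arm over a selected one, which for $m=1$ gives the usual simple regret. The proof rests on a monotonicity theorem: asking for more accuracy never lowers the optimal number of samples of any arm. We also prove three limits for $m=1$. With $K\ge3$ arms of unequal variances and a unique best arm, optimality at all accuracies is possible if and only if the best arm has the smallest variance. It can fail for Bernoulli arms. Finally, a sampling rule that ignores both the accuracy and $\delta$ loses a factor $\Omega(\log K)$ on some instance.

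## 1 Introduction

In best arm identification, a forecaster samples from $K$ unknown distributions and then selects the $m$ that it believes have the largest means. Think of a laboratory comparing $K$ treatments. One sponsor wants the study to end once the selected treatment is known to be within $\epsilon$ of the best. Another pays for $n$ patients and wants the strongest guarantee that they can buy. Neither $\epsilon$ nor $n$ may be settled when the study begins. Does the laboratory lose anything by not knowing which question it will be asked?

Gabillon, Ghavamzadeh and Lazaric [7] showed that one arm-selection rule, UGapE, serves both settings, with bounds governed by a common complexity. Their fixed-budget tuning uses that complexity, and they asked whether the two settings can be made equivalent when it is unknown. Later work treated the settings as follows.

**Fixed budget.** When the objective is the error probability, an unknown complexity costs a factor $\log K$ in the exponent [1, 3]. Moreover, no algorithm can in general match the best static allocation on every instance [5, 11]. Balagopalan et al. [2] convert fixed-confidence algorithms into fixed-budget ones at the cost of logarithmic factors. Zhao et al. [17] bound the error of Sequential Halving at all accuracies at once, again up to logarithmic factors.

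**Fixed confidence.** For a *given* $\epsilon$, the optimal expected sample size is $(1+o(1))T^*_\epsilon\log(1/\delta)$, where $T^*_\epsilon$ is the characteristic time [8, 9, 6]. The algorithms that attain it aim at sampling proportions that depend on $\epsilon$. The closest work to ours is that of Jourdan et al. [13]. Their rule EB-TC$_{\epsilon_0}$ has guarantees at every time and every accuracy, and is proved asymptotically optimal at the single accuracy $\epsilon_0$ for which it is tuned.

We start from two features of UGapE. Its fixed-confidence sampling rule never consults $\epsilon$, and its gap index is a *certificate*, that is, an upper confidence bound on the regret of the selected arms (see also [12, 4]). We ask whether such a certificate can be optimal at all times. Our contributions are the following.

**Algorithm.** Section 3 introduces NGapE, whose inputs are $m$, $\delta$ and the variances.

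**Theoretical analysis.** Optimal sampling proportions change with $\epsilon$, but we prove that the optimal sample *counts* for certifying a given set are nested (Theorem 1). For Gaussian arms with a common variance and $\delta\to0$, we deduce two optimality results about the same run. It gives the smallest possible certificate at every budget of order $\log(1/\delta)$ (Theorem 2), and it reaches every accuracy in the smallest possible time (Theorem 3). Thus, when the fixed-budget forecaster must certify its answer, the two settings are asymptotically equivalent, with no knowledge of the complexity and no loss in the constant. To our knowledge, no earlier rule has been shown to be asymptotically optimal at all accuracies for $K\ge3$.

**Problem complexity.** Section 4.5 treats $m=1$. For unequal variances and a unique best arm, we determine exactly when simultaneous optimality is possible, and NGapE achieves it in all those cases (Theorem 4). Sampling rules that depend on neither $\epsilon$ nor $\delta$ lose a factor $\Omega(\log K)$ (Theorem 5). This covers Track-and-Stop and Top Two rules with any fixed tuning.

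**Extensions.** Appendix B extends the result to multiple bandits and shows that it fails for Bernoulli arms.

## 2 Problem Formulation

Arm $k\in\{1,\dots,K\}$ has distribution $\mathcal N(\mu_k,\sigma_k^2)$, with $\sigma_k>0$ known. Fix $1\le m<K$ and order the means as $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. The letter $S$ denotes a set of $m$ arms, and a *cross pair* of $S$ is a pair $(i,j)$ with $i\in S$ and $j\notin S$. The (signed) regret of $S$ is
$$r_S(\mu)=\max_{j\notin S}\mu_j-\min_{i\in S}\mu_i .$$
We call $S$ a *top set* if $r_S(\mu)\le0$. Ties are allowed. The gap of arm $k$ is $\Delta_k=\max(\mu_k-\mu_{(m+1)},\,\mu_{(m)}-\mu_k)$.

For $\epsilon\ge0$, the condition $r_S\le\epsilon$ is the one verified by the stopping rule of LUCB [14]. It implies the $(\epsilon,m)$-optimality of [7], and coincides with it when $m=1$ or $\epsilon=0$. All our optimality statements refer to $r_S$.

We write $L=\log(1/\delta)$ and let $N_k(t)$ and $\widehat\mu_k(t)$ be the number of pulls and the empirical mean of arm $k$ after $t$ rounds. Limits are taken as $\delta\to0$ with the instance fixed.

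**Fixed budget.** After $n$ rounds, a *certified* forecaster returns a set $\Omega$ and a number $B\ge0$ such that $\mathbb P_\lambda(r_\Omega(\lambda)>B)\le\delta$ for every mean vector $\lambda$. It aims to make $B$ small.

**Fixed confidence.** An *$(\epsilon,\delta)$-correct* forecaster returns $\Omega$ at a stopping time $\tau$, with $\mathbb P_\lambda(\tau<\infty,\ r_\Omega(\lambda)>\epsilon)\le\delta$ for every $\lambda$. It aims to make $\tau$ small.

Both settings are governed by the classical allocation program [10, 8, 16]. For $x\in\mathbb R^K$ and a level $b>r_S(x)$, let
$$T(x,S,b)=\min\Big\{\sum_k\frac{2\sigma_k^2}{v_k}\ :\ v>0,\quad v_i+v_j\le(x_i-x_j+b)^2\ \text{ for all cross pairs}\Big\}.\tag{1}$$
We set $T=\infty$ when $b\le r_S(x)$. The minimizer is $v(x,S,b)$, and the associated allocation is $w_k(x,S,b)=2\sigma_k^2/v_k(x,S,b)$. For $s>0$, let $\ell(x,S,s)$ be the level at which $T$ equals $s$, and define the *plan*
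$$p(x,S,s)=w\big(x,S,\ell(x,S,s)\big),\qquad\text{so that }\sum_kp_k(x,S,s)=s.$$
Lemma 4 in Appendix A shows that these objects are well defined and continuous. The characteristic time and its inverse are
$$T^*_\epsilon=\min_S T(\mu,S,\epsilon),\qquad \epsilon^*(s)=\inf\{\epsilon\ge0:T^*_\epsilon\le s\}.$$
Put $H_\epsilon=\sum_k\sigma_k^2/(\Delta_k+\epsilon)^2$, the analogue of the complexity in [7]. Lemma 4 also gives, for every top set $S$,
$$2H_\epsilon\le T^*_\epsilon\le T(\mu,S,\epsilon)\le4H_\epsilon.\tag{2}$$

We call $\mu$ *aligned* if $T(\mu,S,\epsilon)=T_\epsilon^*$ for every top set $S$ and every $\epsilon\ge0$. **With a common variance, every instance is aligned** (Lemma 5).

## 3 Nested Gap-based Exploration Algorithm

The algorithm uses
$$a(t)=\log\frac{K^2t^4}{\delta},\qquad \beta_k(t)=\sigma_k\sqrt{\frac{2a(t)}{N_k(t)}},\qquad W_{ij}(t)=\sqrt{\beta_i(t)^2+\beta_j(t)^2},$$
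and the tolerance $\gamma=a(K)^{-1/4}\le1$.

> **NGapE$(m,\delta)$.** Pull each arm once. Then, for $t=K,K+1,\dots$:
>
> 1. **Candidate.** Keep $J(t)=J(t-1)$ if $\widehat\mu_j(t)-\widehat\mu_i(t)\le\gamma W_{ij}(t)$ for all its cross pairs. Otherwise, and at $t=K$, let $J(t)$ consist of $m$ arms with the largest empirical means.
> 2. **Gap index.** Let $B(t)$ be the maximum of $\widehat\mu_j(t)-\widehat\mu_i(t)+W_{ij}(t)$ over the cross pairs of $J(t)$, attained at $(l_t,u_t)$.
> 3. **Report.** Let $t'\le t$ minimize $B(t')$. Report $\Omega(t)=J(t')$ and $\overline B(t)=\max(B(t'),0)$.
> 4. **Plan.** Compute $b(t)=\ell(\widehat\mu(t),J(t),t/a(t))$ and $v(t)=v(\widehat\mu(t),J(t),b(t))$.
> 5. **Pull** an arm $k\in\{l_t,u_t\}$ that maximizes $\beta_k(t)^2-v_k(t)$.

With a budget $n$, the output is $(\Omega(n),\overline B(n))$. With an accuracy $\epsilon$, the output is $\Omega(\tau_\epsilon)$, where $\tau_\epsilon=\inf\{t\ge K:\overline B(t)\le\epsilon\}$. The sequence of pulls is the same in all cases.

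The critical pair and the best-so-far report come from UGapE, which pulls the arm of the pair with the larger radius. NGapE first subtracts the squared radius that each arm would have under the best use of the $t$ samples spent so far. Comparing counts with a plug-in optimum is the tracking idea of [8]. Step 1 prevents oscillation between tied answers, in the spirit of [6]. Step 4 is a one-dimensional search over the convex program (1).

## 4 Theoretical Analysis

Define
$$\mathcal E_t=\big\{\forall i\ne j:\ \mu_j-\mu_i\le\widehat\mu_j(t)-\widehat\mu_i(t)+W_{ij}(t)\big\},\qquad Z=\sum_{t\ge K}\mathbf 1\{\mathcal E_t^c\}.$$
There are fewer than $K^2$ ordered pairs, and at most $t^2/2$ possible values of $(N_i(t),N_j(t))$. A union bound gives $\mathbb P(\mathcal E_t^c)\le K^2t^2e^{-a(t)}/2=\delta/(2t^2)$. Hence
$$\mathbb P(Z>0)\le\mathbb E Z\le\delta,\qquad\text{and}\qquad r_{J(t)}(\mu)\le B(t)\ \text{ on }\mathcal E_t.\tag{3}$$

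### 4.1 Nested Allocations

Samples cannot be taken back, so a run can pass through the optimal allocations for two accuracies only if one contains the other. A similar principle underlies the uniformly optimal attention strategies of [15] in Bayesian estimation. Here nesting is not automatic, because the two arms of a cross pair are substitutes: sampling one more relaxes the constraint on the other.

**Theorem 1.** *For any variances, any $x$ and $S$, and any $b'>b>r_S(x)$, we have $w_k(x,S,b')<w_k(x,S,b)$ for every arm $k$. Equivalently, each coordinate of $p(x,S,s)$ increases with $s$.*

*Proof.* Let $v,v'$ solve (1) at levels $b,b'$, and let $\pi,\pi'$ be their multipliers from Lemma 4(a). These are supported on tight constraints and have marginals $\pi_k=2\sigma_k^2/v_k^2$ and $\pi_k'=2\sigma_k^2/v_k'^2$. Put $h=b'-b$ and $d_{ij}=x_i-x_j+b$.

**Step 1: a change of variables.** Define $\theta_1,\dots,\theta_K$ by
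$$v_i'=v_i+2h(x_i+b-\theta_i)+h^2\quad(i\in S),\qquad v_j'=v_j+2h(\theta_j-x_j)\quad(j\notin S).$$
For every cross pair,
$$v_i'+v_j'-(d_{ij}+h)^2=v_i+v_j-d_{ij}^2+2h(\theta_j-\theta_i).$$
Since $v$ and $v'$ are feasible,
$$\pi_{ij}>0\ \Rightarrow\ \theta_j\le\theta_i,\qquad\qquad\pi_{ij}'>0\ \Rightarrow\ \theta_i\le\theta_j.\tag{4}$$
Let $\theta=\min_k\theta_k$, $P=\{i\in S:\theta_i=\theta\}$ and $Q=\{j\notin S:\theta_j=\theta\}$. By (4), all the $\pi'$-mass at an arm of $Q$ is shared with arms of $P$. Therefore
$$\sum_{j\in Q}\pi_j'\le\sum_{i\in P}\pi_i'.\tag{5}$$
The marginals are positive and $P\cup Q\neq\emptyset$, so $P\ne\emptyset$.

**Step 2: $\theta$ exceeds $y=\max_{j\notin S}x_j$.** Suppose that $\theta\le y$. Take $i\in P$ and $j$ with $\pi_{ij}>0$, so that $j\in Q$ by (4). Let $e=x_i+b-y>0$. The constraint between $i$ and an arm attaining $y$ gives $v_i<e^2$. Since $(i,j)$ is tight,
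$$v_j=d_{ij}^2-v_i>d_{ij}^2-e^2=(y-x_j)(d_{ij}+e)\ge(y-x_j)e.$$
It follows that
$$v_i'-v_i>2he>\frac{2h}{e}v_i,\qquad\qquad v_j'-v_j\le2h(y-x_j)\le\frac{2h}{e}v_j.$$
Thus $v_i'/v_i>v_j'/v_j$, which means that $\pi_i'/\pi_i<\pi_j'/\pi_j$. Summing over these pairs gives
$$\sum_{i\in P}\pi_i'=\sum_{i\in P,\,j\in Q}\pi_{ij}\frac{\pi_i'}{\pi_i}<\sum_{i\in P,\,j\in Q}\pi_{ij}\frac{\pi_j'}{\pi_j}\le\sum_{j\in Q}\pi_j',$$
contradicting (5).

**Step 3: conclusion.** For $j\notin S$, Step 2 gives $\theta_j>x_j$, so $v_j'>v_j$. Replacing $(x,S)$ by $(-x,S^c)$ leaves (1) unchanged and gives the same inequality for the arms of $S$. □

### 4.2 Analysis of the Arm-Selection Strategy

Fix a round $t$ and drop it from the notation. For a cross pair of $J$, put $d_{ij}=\widehat\mu_i-\widehat\mu_j+B$. Then $d_{ij}\ge W_{ij}>0$, with equality at $(l,u)$. Let $D_k$ be the smallest $d_{ij}$ among the cross pairs containing $k$, and let $D=\min_kD_k$. These definitions give
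$$\beta_k\le D_k,\qquad d_{ij}=D_i+D_j-D,\qquad D_k-D\le\max_i\widehat\mu_i-\min_i\widehat\mu_i.\tag{6}$$
The first lemma holds on every sample path.

**Lemma 1.** *If arm $k$ is pulled after round $t$, then*
$$N_k(t)\le a(t)\,p_k\big(\widehat\mu(t),J(t),t/a(t)\big).\tag{7}$$
*Moreover, at least one of the following holds:*
$$t\le16a(t)\sum_i\frac{\sigma_i^2}{D_i^2},\qquad\qquad N_k(t)\le8a(t)\frac{\sigma_k^2}{D_k^2}.\tag{8}$$

*Proof.* The vector $(\beta_i^2)_i$ is feasible for (1) at $(\widehat\mu,J,B)$ and has objective value $t/a$. Hence $b\le B$. By the choice of $k$,
$$2(\beta_k^2-v_k)\ge d_{lu}^2-\big(d_{lu}-(B-b)\big)^2\ge0,\tag{9}$$
where $d_{lu}-(B-b)>0$ because $b>r_J(\widehat\mu)$. This proves (7).

**Case 1: $B-b\le D/2$.** Every cross pair satisfies $\widehat\mu_i-\widehat\mu_j+b\ge d_{ij}/2$. Lemma 4(c) gives $t/a=T(\widehat\mu,J,b)\le16\sum_i\sigma_i^2/D_i^2$.

**Case 2: $B-b>D/2$.** By (9), $2\beta_k^2\ge Dd_{lu}-D^2/4\ge3D^2/4$. If $k'$ is the other arm of $\{l,u\}$, then (6) gives
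$$\beta_k^2=d_{lu}^2-\beta_{k'}^2\ge(D_k+D_{k'}-D)^2-D_{k'}^2\ge D_k^2-D^2.$$
So $D_k^2\le(1+8/3)\beta_k^2\le4\beta_k^2$, which is the second inequality in (8). □

**Lemma 2.** *For every $\epsilon\ge0$ and every integer $n$ with $K\le n\le\tau_\epsilon$,*
$$n\le K+Z+192\,a(n)T_\epsilon^*.$$

*Proof.* **Step 1.** We show that if $\mathcal E_t$ holds and $B(t)>\epsilon$, then $\Delta_k+\epsilon\le4D_k$ for all $k$.

The candidate rule, applied to the pair attaining $D$, gives $D\ge B-\gamma W_{ij}\ge B-D$. Hence $\epsilon<B\le2D$, and it suffices to prove $\Delta_k\le2D_k$. By symmetry, assume that $k\in J$.

If $\mu_k<\mu_{(m)}$, some arm outside $J$ has mean at least $\mu_{(m)}$. So (3) gives $\mu_{(m)}-\mu_k\le B\le2D_k$.

Next, let $(k,j)$ attain $D_k$. By (3), all $m+1$ arms of $J\cup\{j\}$ have mean at least $\mu_j-B$. Therefore
$$\mu_k-\mu_{(m+1)}\le\mu_k-\mu_j+B\le d_{kj}+W_{kj}\le2D_k.$$

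**Step 2.** Each round $t\in\{K,\dots,n-1\}$ has $B(t)>\epsilon$, and $\mathcal E_t$ fails in at most $Z$ of them. In each remaining round, (8) and Step 1 show that either $t\le256a(n)H_\epsilon$, or the pulled arm has $N_k(t)\le128a(n)\sigma_k^2/(\Delta_k+\epsilon)^2$. There are at most $384a(n)H_\epsilon$ such rounds. We conclude with (2). □

The next lemma uses Theorem 1 to show that asymptotically no pull is wasted.

**Lemma 3.** *Fix $s>0$ and let $n=\lfloor sL\rfloor$. With probability tending to one, $J(n)$ is a top set. Moreover, in probability,*
$$N(n)/L-p(\mu,J(n),s)\to0,\qquad B(n)-\ell(\mu,J(n),s)\to0.$$

*Proof.* Let $z=L^{-1/3}$. We work on the event
$$|\widehat\mu_k(t)-\mu_k|\le z\beta_k(t)\quad\text{for all }k\text{ and all }K\le t\le n.$$
Since $a(t)\ge L$, its complement has probability at most $2Kne^{-z^2L}\to0$. All $o(1)$ terms below are deterministic on this event. Note that $a(t)/L\to1$ uniformly for $K\le t\le n$. Fix $\kappa\in(0,s)$, put $t_0=\lceil\kappa L\rceil$, and take $\delta$ small.

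**Step 1: all radii are bounded from time $t_0$ on.** Let $M^2=96\sum_k\sigma_k^2/\kappa$. By (8), the number of rounds $t\le t_0$ with $D(t)\ge M$ is at most
$$24a(t_0)\sum_k\sigma_k^2/M^2\le\kappa L/2.$$
So $D(t_1)<M$ at some round $K\le t_1\le t_0$. With $R=\mu_{(1)}-\mu_{(K)}$, (6) gives
$$\max_k\beta_k(t_1)\le M+R+2z\max_k\beta_k(t_1).$$
Counts never decrease, so $\beta_k(t)\le3(M+R)$ for all $t\in[t_0,n]$. In particular, $\widehat\mu(t)\to\mu$ uniformly on that interval.

**Step 2: the candidate settles.** Every cross pair of $S=J(t_0)$ satisfies $\mu_j-\mu_i\le(\gamma+2z)W_{ij}(t_0)=o(1)$. There are finitely many differences of means, so $S$ is a top set. At later rounds up to $n$, its cross pairs satisfy $\widehat\mu_j-\widehat\mu_i\le2zW_{ij}\le\gamma W_{ij}$. Hence $J(t)=S$ throughout $[t_0,n]$.

**Step 3: no arm overshoots.** On this interval, $t/a(t)\in[\kappa/2,s]$. If $k$ is pulled after such a round, then
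$$\frac{N_k(t)}{L}\overset{(a)}{\le}p_k\big(\mu,S,t/a(t)\big)+o(1)\overset{(b)}{\le}p_k(\mu,S,s)+o(1).$$
Here **(a)** follows from (7) and the uniform continuity of $p$ on compact sets, and **(b)** is Theorem 1. Considering the last pull of each arm, we obtain
$$N_k(n)/L\le p_k(\mu,S,s)+\kappa+o(1).$$
Both $N(n)/L$ and $p(\mu,S,s)$ have total $s+o(1)$, so each coordinate differs by at most $K\kappa+o(1)$. Since $\kappa$ is arbitrary, the first limit follows.

Consequently, $(\beta_k(n)^2)_k$ approaches the solution of (1) at level $\ell(\mu,S,s)$. That solution is feasible and has a tight constraint, which gives the second limit. □

### 4.3 Certificate Bound for the Fixed-Budget Setting

**Theorem 2.** *Consider Gaussian arms with known variances.*

*(a) With probability at least $1-\delta$, the following holds for all $n\ge K$: NGapE has $r_{\Omega(n)}(\mu)\le\overline B(n)$, and $\overline B(n)\le\epsilon$ for every $\epsilon\ge0$ such that $n>K+192a(n)T_\epsilon^*$.*

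*(b) Let $s>0$ and $0\le\epsilon<\epsilon^*(s)$. Any certified forecaster with budget $\lfloor sL\rfloor$, even one tuned to $\mu$ and $s$, has $\mathbb P_\mu(B\le\epsilon)\to0$.*

*(c) If $\mu$ is aligned, and in particular if the variances are equal, then for every $s_0>0$ NGapE satisfies*
$$\sup_{n\ge s_0L}\big|\overline B(n)-\epsilon^*(n/L)\big|\to0\quad\text{in probability.}$$

*Proof.* Part (a) follows from (3) and Lemma 2 on $\{Z=0\}$.

For (b), set $\tau=\lfloor sL\rfloor$ if $B\le\epsilon$, and $\tau=\infty$ otherwise. This forecaster is $(\epsilon,\delta)$-correct and $s<T_\epsilon^*$, so Corollary 1(a) in Appendix A applies.

For (c), alignment gives $\max(\ell(\mu,S,s),0)=\epsilon^*(s)$ for every top set $S$. By Lemma 3 and part (b), $\overline B(\lfloor sL\rfloor)\to\epsilon^*(s)$ in probability for each $s$. Both sides are nonincreasing in $s$, and the limit is continuous and vanishes at infinity. Convergence on a sufficiently fine finite grid therefore gives uniform convergence on $[s_0,\infty)$. □

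### 4.4 Sample Complexity Bound for the Fixed-Confidence Setting

**Theorem 3.** *Consider Gaussian arms with known variances.*

*(a) NGapE stopped at $\tau_\epsilon$ is $(\epsilon,\delta)$-correct. With probability at least $1-\delta$, every $\epsilon\ge0$ with $T_\epsilon^*<\infty$ has $\tau_\epsilon<\infty$ and $\tau_\epsilon\le K+192a(\tau_\epsilon)T_\epsilon^*$.*

*(b) Any $(\epsilon,\delta)$-correct forecaster has $\liminf\mathbb E_\mu\tau/L\ge T_\epsilon^*$.*

*(c) Let $\epsilon_0>0$, or let $\epsilon_0=0$ if the top set is unique. If $\mu$ is aligned, and in particular if the variances are equal, then NGapE satisfies*
$$\mathbb E_\mu\Big[\sup_{\epsilon\ge\epsilon_0}\Big|\frac{\tau_\epsilon}{L}-T_\epsilon^*\Big|\Big]\to0.$$
*Without alignment, $\limsup\mathbb E_\mu\tau_\epsilon/L\le2T_\epsilon^*$ for every $\epsilon\ge0$.*

*Proof.* Part (a) follows from (3) and Lemma 2. Part (b) is due to [6], and also follows from Corollary 1(a). We prove (c).

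**Step 1: uniform integrability.** If $T_\epsilon^*<\infty$, then $768T_\epsilon^*\log n-n/2$ is bounded above in $n$. Lemma 2 thus gives $\tau_\epsilon\le384T_\epsilon^*L+c+2Z$, with $c$ independent of $\delta$. Since $\mathbb EZ\le\delta$, the ratio $\tau_\epsilon/L$ is bounded by a constant plus a term whose mean tends to zero.

**Step 2: convergence.** Suppose that $s>T(\mu,S,\epsilon)$ for every top set $S$. Then $\ell(\mu,S,s)<\epsilon$ for these sets, and Lemma 3 gives $\mathbb P(\tau_\epsilon\le sL)\to1$. By (2), every $s>2T_\epsilon^*$ qualifies. With Step 1, this proves the last claim.

If $\mu$ is aligned, every $s>T_\epsilon^*$ qualifies. Corollary 1(a) then gives $\tau_\epsilon/L\to T_\epsilon^*$ in probability. The grid argument of Theorem 2 makes this uniform over $\epsilon\ge\epsilon_0$. The supremum is at most $\tau_{\epsilon_0}/L+T_{\epsilon_0}^*$, so Step 1 gives convergence in mean. □

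### 4.5 Problem Complexity

For a common variance, Theorems 2 and 3 say that the single curve $\epsilon\mapsto T^*_\epsilon$ describes both settings and that one run follows all of it. We now examine the roles of the variances and of $\delta$.

An *accuracy-free scheme* consists, for each $\delta$, of one sampling rule together with an $(\epsilon,\delta)$-correct pair $(\tau_\epsilon,\Omega_\epsilon)$ for each $\epsilon$. The scheme may be tuned to $\mu$, but it must be correct on all instances.

**Theorem 4.** *Let $m=1$ and $K\ge3$, and let the Gaussian instance $\mu$ have a unique best arm. The following are equivalent.*

1. *No arm has a smaller variance than the best arm.*
2. *NGapE has $\mathbb E_\mu\tau_\epsilon/L\to T_\epsilon^*$ for all $\epsilon\ge0$.*
3. *Some accuracy-free scheme has $\limsup\mathbb E_\mu\tau_\epsilon/L\le T_\epsilon^*$ for all $\epsilon>0$.*

*Proof.* Lemma 5 and Theorem 3 give $1\Rightarrow2\Rightarrow3$. Now assume 3, let arm 1 be the best, and suppose that $\sigma_k<\sigma_1$ for some $k$. Call arm $i$ *cheapest at $\epsilon$* if $T(\mu,\{i\},\epsilon)=T_\epsilon^*$.

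**Step 1: the cheapest arm changes.** At $\epsilon_1=\Delta_1/2$, only arm 1 has finite cost. With $V=\sum_j\sigma_j^2$, as $\epsilon\to\infty$,
$$\epsilon^2T(\mu,\{i\},\epsilon)\to T(0,\{i\},1)=2V+4\sqrt{\sigma_i^2(V-\sigma_i^2)}.$$
Since $K\ge3$,
$$\sigma_1^2(V-\sigma_1^2)-\sigma_k^2(V-\sigma_k^2)=(\sigma_1^2-\sigma_k^2)(V-\sigma_1^2-\sigma_k^2)>0.$$
Hence arm 1 is not cheapest at some $\epsilon_2>\epsilon_1$.

**Step 2: different answers have separated allocations.** The sets
$$\Gamma_i=\{w(\mu,\{i\},\epsilon):\epsilon\in[\epsilon_1,\epsilon_2],\ i\text{ is cheapest at }\epsilon\}$$
are compact. By Lemma 4(a), each $w\in\Gamma_i$ satisfies $w_i^2/\sigma_i^2=\sum_{j\ne i}w_j^2/\sigma_j^2$. As $K\ge3$, arm $i$ is the unique maximizer of $w_j/\sigma_j$. So $\Gamma_1$ and $\Gamma'=\bigcup_{i\ne1}\Gamma_i$ are disjoint, and their $\ell_1$ distance $d$ is positive.

**Step 3: a run cannot jump.** Choose a finite grid of $[\epsilon_1,\epsilon_2]$, including the endpoints, on which consecutive values of $T_\epsilon^*$ differ by less than $d/4$. By Corollary 1(b), with probability tending to one, two things hold at every grid point: $|\tau_\epsilon/L-T_\epsilon^*|<d/8$, and $N(\tau_\epsilon)/L$ is within $d/8$ of an optimal allocation for $\epsilon$.

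All these count vectors come from one run, so $\|N(\tau_\epsilon)-N(\tau_{\epsilon'})\|_1=|\tau_\epsilon-\tau_{\epsilon'}|$. The nearby optimal allocations at consecutive grid points are therefore less than $3d/4$ apart. The first lies in $\Gamma_1$ and the last in $\Gamma'$, a contradiction. □

**Theorem 5.** *Let $m=1$ and $\sigma_k=1$ for all $k$. Take $\mu_1=0$ and $\mu_k=-k$ for $k\ge2$. Every accuracy-free scheme whose sampling rule does not depend on $\delta$ satisfies*
$$\max_{\epsilon\in\{2,\dots,K\}}\ \limsup_{\delta\to0}\frac{\mathbb E_\mu\tau_\epsilon}{T_\epsilon^*L}\ \ge\ \frac1{32}\log\frac{K+1}2.$$

*Proof.* We use a harmonic sum, as in [3], but ours runs over accuracies on a single instance. Let $C$ exceed the left-hand side, and fix $k\ge2$ and $\eta\in(0,1)$. At $\epsilon=k$, (2) gives $T_\epsilon^*\le4\sum_{i\ge1}(i+k)^{-2}\le4/k$.

For a large integer $t$, choose $\delta$ so that $L=kt/(8C)$. Markov's inequality gives $\mathbb P(\tau_\epsilon\le t)\ge1/2$. By Lemma 4(d), admissible allocations (Appendix A) have $w_k\ge1/(2k^2)$. Apply Lemma 6 to the compact set
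$$\Big\{(w,S):\ \sum_iw_i\le8C/k,\quad w_k\le(1-\eta)/(2k^2)\Big\}.$$
It shows that, as $t\to\infty$, with probability at least $1/2-o(1)$,
$$N_k(t)\ge(1-\eta)\frac{L}{2k^2}=(1-\eta)\frac{t}{16Ck}.$$
The law of $N(t)$ does not depend on $\delta$, so we may take expectations and sum over $k$. Letting $t\to\infty$ and then $\eta\to0$ gives $32C\ge\sum_{k=2}^K1/k\ge\log\frac{K+1}2$. □

## 5 Summary and Discussion

For Gaussian arms with a known common variance, optimal allocations are nested in the accuracy. As a result, one gap-based run is asymptotically optimal for the fixed-confidence problem at every accuracy and for the certified fixed-budget problem at every budget of order $\log(1/\delta)$. The confidence level is the only target that must be chosen in advance, and Theorem 5 shows that an accuracy-free rule cannot do without it.

This is consistent with the negative results of [3, 5, 11]. They concern the error probability at a given budget, whereas we fix the error probability and optimize the certificate.

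Our sharp limits hold for each fixed instance and are not claimed to be uniform over instances. The finite-time constant 192 has not been optimized. The exact cost of an unknown accuracy remains open in three cases: instances that are not aligned (where it is at most 2), Bernoulli arms, and the weaker $(\epsilon,m)$ criterion of [7] with $m>1$.

## A Technical Lemmas

**Lemma 4.** *Fix $S$. The following hold on the domain $b>r_S(x)$.*

*(a) Program (1) has a unique solution $v$. There are multipliers $\pi_{ij}\ge0$, zero on slack constraints, whose sum over the cross pairs containing $k$ is $\pi_k=2\sigma_k^2/v_k^2$.*

*(b) $T$ and $v$ are continuous in $(x,b)$, and $T$ decreases strictly from $\infty$ to $0$ in $b$. Hence $\ell$ and $p$ are continuous in $(x,s)$.*

*(c) If $g_k$ is the smallest value of $x_i-x_j+b$ over the cross pairs containing $k$, then $T(x,S,b)\le4\sum_k\sigma_k^2/g_k^2$.*

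*(d) If $\epsilon\ge0$, any $v$ feasible at $(\mu,S,\epsilon)$ has $v_k\le(\Delta_k+\epsilon)^2$. Moreover, (2) holds.*

*Proof.* (a) The feasible set is bounded. The objective is strictly convex and diverges when a coordinate tends to zero. The constraints are linear, so the Karush–Kuhn–Tucker conditions hold and give $\pi$.

(c) The choice $v_k=g_k^2/2$ is feasible.

(b) If every $x_i-x_j+b$ is multiplied by a factor of at least $\rho$, rescaling $v$ shows that $T$ is multiplied by at most $\rho^{-2}$. This gives continuity and strict monotonicity. The two limits follow from (c) and from $\min_kv_k\le(b-r_S(x))^2$. Along a convergent sequence of parameters, the minimizers stay in a compact subset of $(0,\infty)^K$. Every limit point is feasible and optimal, so uniqueness gives the continuity of $v$.

(d) Some arm $j\notin S$ has $\mu_j\ge\mu_{(m+1)}$. For $k\in S$ we then have $0<\mu_k-\mu_j+\epsilon\le\Delta_k+\epsilon$, which bounds $v_k$. The case $k\notin S$ is symmetric. This proves the lower bound in (2). The upper bound follows from (c), since $g_k=\Delta_k+\epsilon$ for a top set. If $\epsilon=0$ and the top set is not unique, all terms of (2) are infinite. □

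**Lemma 5.** *The instance $\mu$ is aligned if the variances are equal. It is also aligned if $m=1$ and its unique best arm has the smallest variance.*

*Proof.* Suppose that the variances are equal. Let $v$ be feasible at $(\mu,S,\epsilon)$, and let $S^*$ be a top set. Match $S$ with $S^*$ in order of their means, do the same for their complements, and transfer the coordinates of $v$ along this matching. The objective is unchanged and no cross difference decreases. So $T(\mu,S^*,\epsilon)\le T(\mu,S,\epsilon)$.

In the second case, let arm 1 be the best and let $v$ be feasible for $\{i\}$, with $i\ne1$. Give arm 1 the value $\min(v_1,v_i)$ and arm $i$ the value $\max(v_1,v_i)$. The result is feasible for $\{1\}$. Its objective is no larger, because $\sigma_1\le\sigma_i$. □

The remaining results are a form of the standard change-of-measure argument [8, 6]. They apply both to Gaussian arms and to Bernoulli arms with means in $(0,1)$. Fix $\mu$ and $\epsilon$. Call a pair $(w,S)$, with $w\in[0,\infty)^K$, *admissible* if
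$$\sum_kw_k\,\mathrm{KL}_k(\mu_k,\lambda_k)\ge1\quad\text{for all }\lambda\text{ with }r_S(\lambda)>\epsilon.$$
Admissible pairs form a closed set. For Gaussian arms, the infimum of the sum over $\{\lambda_j-\lambda_i>\epsilon\}$ equals
$$\frac{(\mu_i-\mu_j+\epsilon)_+^2}{2\sigma_i^2/w_i+2\sigma_j^2/w_j}.$$
Admissibility therefore means that $r_S(\mu)<\epsilon$, $w>0$, and $v_k=2\sigma_k^2/w_k$ is feasible for (1). Thus $T_\epsilon^*$ is the least total $\sum_kw_k$ of an admissible pair. For Bernoulli arms we take this as the definition. An allocation attaining this least total is called *optimal*.

**Lemma 6.** *Let $\mathcal K$ be a compact set containing no admissible pair. Any family of $(\epsilon,\delta)$-correct forecasters satisfies*
$$\mathbb P_\mu\big(\tau<\infty,\ (N(\tau)/L,\Omega)\in\mathcal K\big)\to0.$$

*Proof.* Let $(w,S)\in\mathcal K$. There exist $\lambda$ with $r_S(\lambda)>\epsilon$, a number $\eta>0$, and a bounded neighborhood $U$ of $w$ such that $\sum_kw_k'\mathrm{KL}_k(\mu_k,\lambda_k)\le1-2\eta$ for all $w'\in U$. Let
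$$A=\{\tau<\infty,\ \Omega=S,\ N(\tau)/L\in U\}.$$
Then $\mathbb P_\lambda(A)\le\delta$, and on $A$ we have $\tau\le CL$ for a constant $C$.

Let $\Lambda_t$ be the log-likelihood ratio of $\mu$ against $\lambda$. Under $\mu$, the process $\Lambda_t-\sum_kN_k(t)\mathrm{KL}_k(\mu_k,\lambda_k)$ is a martingale whose increments have bounded variance. By Doob's inequality, it stays below $\eta L$ up to time $CL$ with probability $1-O(1/L)$. Hence
$$\mathbb P_\mu(A)\le o(1)+\mathbb P_\mu\big(A,\ \Lambda_\tau\le(1-\eta)L\big)\le o(1)+e^{(1-\eta)L}\,\mathbb P_\lambda(A)\to0.$$
Finitely many such neighborhoods cover $\mathcal K$. □

**Corollary 1.** *Consider any family of $(\epsilon,\delta)$-correct forecasters.*

*(a) For every $s<T_\epsilon^*$, $\mathbb P_\mu(\tau\le sL)\to0$.*

*(b) If $\limsup\mathbb E_\mu\tau/L\le T_\epsilon^*<\infty$, then, in probability, $\tau/L\to T_\epsilon^*$ and the distance from $N(\tau)/L$ to the set of optimal allocations tends to zero.*

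*Proof.* For (a), apply Lemma 6 to $\{\sum_kw_k\le s\}$.

For (b), part (a) gives $\mathbb E(T_\epsilon^*-\tau/L)_+\to0$. The hypothesis then gives $\mathbb E(\tau/L-T_\epsilon^*)_+\to0$. Given $\eta>0$, consider the pairs whose total is at most $T_\epsilon^*+\xi$ and whose allocation is at distance at least $\eta$ from every optimal one. By closedness and compactness, none of them is admissible when $\xi>0$ is small. Apply Lemma 6 to this set. □

## B Extensions

**Sub-Gaussian rewards.** Equation (3) and Lemmas 1–3 use only sub-Gaussian tail bounds. The correctness of NGapE and all upper bounds on $\overline B$ and $\tau_\epsilon$ therefore hold for $\sigma_k$-sub-Gaussian arms, with $T^*_\epsilon$ computed from (1). This includes bounded rewards. The matching lower bounds require Gaussian arms.

**Multi-bandit setting.** Consider $M$ Gaussian bandits, each with its own $m$ and its own common variance, and let the regret be the largest of their regrets. Run one copy of NGapE per bandit with parameter $\delta/M$, and always advance a copy with the largest $\overline B$.

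A copy that has reached accuracy $\epsilon$ is not advanced again until all copies have. Hence $\tau_\epsilon=\sum_q\tau_\epsilon^{(q)}$ for every $\epsilon$, where $q$ indexes the bandits. The convergence in Theorem 3(c) thus holds with $T_\epsilon^*$ replaced by $\sum_qT_\epsilon^{*(q)}$. A joint pair is admissible exactly when its restriction to each bandit is, so the proof of Lemma 6 shows that this sum is optimal. The sharing of samples among bandits is therefore also asymptotically optimal at every accuracy, without knowledge of their complexities.

**Bernoulli rewards.** Simultaneous optimality does not extend to all exponential families.

**Proposition 1.** *Let $m=1$ and consider Bernoulli arms with means $(1/2,1/4,\dots,1/4)$. For $K$ large, no accuracy-free scheme has $\limsup\mathbb E_\mu\tau_\epsilon/L\le T_\epsilon^*$ at both $\epsilon=0$ and $\epsilon=\epsilon'$, where $\epsilon'=1/2+K^{-1/3}$.*

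*Proof.* Put $h=K^{-1/3}$ and $c=\mathrm{kl}(1/4,1/2)$.

**Step 1: accuracy $\epsilon'$.** Arm 1 can be a wrong answer only if $\lambda_1<1/2-h$. By Pinsker's inequality, the weight $1/(2h^2)$ on arm 1 alone is admissible, so $T^*_{\epsilon'}\le K^{2/3}/2$. An optimal pair $(w,\{i\})$ thus has an arm $j\notin\{1,i\}$ with $w_j\le h$.

If $i\ne1$, raising $\lambda_j$ to $7/8$ makes $i$ wrong at cost $O(h)<1$, contradicting admissibility. So $i=1$. The alternative $\lambda_1=1/2-3h$, $\lambda_j=1-h$ then gives
$$(18+o(1))h^2w_1+O\big(h\log(1/h)\big)\ge1\qquad(K\to\infty).$$
Hence $w_1\ge K^{2/3}/20$ for large $K$.

**Step 2: accuracy $0$.** Admissibility requires the answer $\{1\}$ and $w_j\ge1/c$ for all $j\ge2$. Conversely, take $w_1=\sqrt K$ and $w_j=\omega$ for $j\geq2$. Convexity gives $\mathrm{kl}(1/4,1/2-y)\ge c-y$, so every alternative costs at least
$$\min_y\big\{2\sqrt Ky^2+\omega(c-y)\big\}=\omega c-\frac{\omega^2}{8\sqrt K}.$$
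This is at least 1 for some $\omega=1/c+O(K^{-1/2})$. Therefore $T_0^*=(K-1)/c+O(\sqrt K)$, and every optimal allocation has $w_1=O(\sqrt K)$.

**Step 3: conclusion.** Fix $K$ large. By Corollary 1(b), a scheme optimal at both accuracies would have $\tau_{\epsilon'}<\tau_0$ and $N_1(\tau_{\epsilon'})>N_1(\tau_0)$ with probability tending to one. This is impossible, because counts never decrease. □
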